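# Few-Step Gaussian Denoising Fits Only Gaussian Mixtures: An Inverse Theorem for the Expressive Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Which distributions can a diffusion model with Gaussian denoising fit in few steps? Mixtures of spherical Gaussians are known examples. We prove that there are essentially no others. Suppose a $T$-step model with the usual spherical covariances matches the forward process to bounded KL error, under any noise schedule and with arbitrarily powerful networks. Then 99% of the data, smoothed at twice the final noise variance, lies within KL divergence $\widetilde O(T^2)$ of a mixture of $\exp\widetilde O(T^2)$ spherical Gaussians. The bound does not depend on the dimension, and the exponent $2$ is optimal. Together with a converse, it determines up to a square the number of steps that every distribution needs. The theorem extends to soft mixture denoising, whose gain is limited by the information in its latent variables. For arbitrary learned covariances, we prove a polynomial inverse theorem at each noise scale.

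## 1 Introduction

Diffusion models (Ho et al., 2020) approximate each backward transition by a Gaussian. Li, van Breugel and van der Schaar (2024) called this an *expressive bottleneck*. They measured it by the KL divergence between the forward and backward processes. For each fixed schedule they found a Gaussian mixture that makes this error arbitrarily large, and they proposed soft mixture denoising (SMD) as a remedy. Xiao et al. (2022) and Guo et al. (2023) also use non-Gaussian transitions.

That example is chosen after the schedule, and changing the schedule repairs it. It leaves open which distributions are beyond the reach of Gaussian denoising under every schedule.

**Existing sufficient conditions.** Dimension-free guarantees hold for approximate Gaussian mixtures (Li, Cai and Wei, 2025) and under entropy or rate-distortion conditions (Aghapour and Bayraktar, 2026); see also Reeves and Pfister (2025). Closest to our work, Wainwright (2026) bounds the error by a *denoising growth complexity* and identifies the best schedule in the limit of fine partitions. Akhtar et al. (2026) show that full covariances improve the rate from $1/T$ to $1/T^2$. Lower bounds have concerned particular targets (Chen et al., 2023) or worst-case score queries (Xun and Price, 2026). We know of no earlier result that deduces the structure of the data from the success of a model with an arbitrary schedule.

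**Our inverse theorem.** Let $\mathcal J$ be the least value of $\log N$ plus the KL divergence from the smoothed data to a mixture of $N$ spherical Gaussians. For every distribution, the best number of steps satisfies
$$\sqrt{\mathcal J}\ \lesssim\ T\ \lesssim\ \mathcal J,$$
up to logarithms, a small exceptional mass and a constant factor in the noise level. Both ends are attained.

**Our method.** In high dimension, a posterior can collapse within a very narrow range of noise levels. If that range could be arbitrarily narrow, a schedule could hide arbitrary complexity next to its grid points. We prove that such transitions have a minimum width, with no regularity assumption on the data.

**Contributions.**

1. We give a dimension-free characterization, with sharp exponents, of the distributions that Gaussian denoising can fit.
2. We extend it to finite and soft mixture denoisers.
3. We prove a scale-by-scale version for covariances that depend arbitrarily on the state and the latent variable.

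All results concern the error of the whole process, which is what variational training minimizes. No such theorem holds for the output alone, since an unrestricted mean function can implement any transport map.

## 2 Background: Diffusion Models in Signal-to-Noise Time

Let $X\sim q$ on $\mathbb R^D$, normalized so that $\mathbb E|X|^2\le D$. A bound $O(D)$ would change only constants. For an independent Brownian motion $B$, put
$$Y_t=tX+B_t,\qquad q_t=\mathrm{Law}(Y_t/t)=q*\mathcal N(0,t^{-1}\mathbf I).$$
The DDPM variables with $\bar\alpha=t/(1+t)$ have the joint law of $Y_t/\sqrt{t(1+t)}$. A *schedule* is therefore a grid $0=t_0<t_1<\dots<t_T=S$, and generation runs toward larger $t$. The first step is the initial draw. We omit the final transition to clean data, which only strengthens our lower bounds.

A *soft mixture model* moves from $Y_{t_k}=y$ by drawing a latent $z_k$ from any law depending on $y$. It then draws $Y_{t_{k+1}}$ from a nondegenerate Gaussian whose parameters depend on $(y,z_k)$. The model is *spherical* if each covariance is a deterministic matrix $\sigma_k\mathbf I$. DDPM and the implemented form of SMD are spherical. *Gaussian denoising* is the case without latents. The schedule and all kernels may depend on $q$.

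Throughout, $c,C$ are positive universal constants and $\|\cdot\|$ is the Frobenius norm. An *$\eta$-restriction* of $q$ is a law $q(\cdot\mid A)$ with $q(A)\ge1-\eta$.

## 3 Theory: The Bottleneck Is the Distance to Gaussian Mixtures

### 3.1 Denoising Error and Mixture Complexity

**Definition 3.1 (Global Denoising Error and Latent Rate).** Let $\mathcal E$ be the KL divergence from the true law of $(Y_{t_1},\dots,Y_{t_T})$ to the model's law. Attach $z_k$ to the true process by sampling it from the model's conditional law given $(Y_{t_k},Y_{t_{k+1}})$. Put
$$\mathcal R=\sum_k I(z_k;Y_{t_{k+1}}\mid Y_{t_k}),\qquad \mathcal C=1+\mathcal E+\mathcal R .$$

Gaussian denoising has $\mathcal R=0$. Kernels with $K$ components have $\mathcal R\le T\log K$.

**Definition 3.2 (Mixture Complexity).**
$$\mathcal J_s(q)=\inf\Big\{\log N+\mathrm{KL}\Big(q_s\,\Big\|\,\sum_{j=1}^N w_j\,\mathcal N(\mu_j,\sigma^2\mathbf I)\Big)\Big\},$$
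where the infimum is over $N$, the weights, the means and $\sigma>0$. By data processing, $\mathcal J_s$ is nondecreasing in $s$.

### 3.2 The Inverse Theorem

**Theorem 3.1 (Inverse Theorem).** For every $q$, every spherical $T$-step soft mixture model and every $\eta\in(0,\frac12]$, some $\eta$-restriction $q'$ of $q$ satisfies
$$\mathcal J_{S/2}(q')\le C\eta^{-5}\log(2+S)\;T^2\,(1+\mathcal E+\mathcal R)^2 .$$

*Proof.* Combine Propositions 4.3 and 4.4 below, each with $\eta/2$. ∎

The opposite direction is simpler. It is close to the bounds of Wainwright and of Aghapour and Bayraktar, and uses the optimal variances of Bao et al. (2022).

**Proposition 3.2 (Converse).** For every $\varepsilon\in(0,1]$, spherical Gaussian denoising with the standard Gaussian start and a geometric schedule achieves $\mathcal E\le\varepsilon$ with
$$T\le C\big(1+\mathcal J_{2S}(q)/\varepsilon\big)\log(2+SD/\varepsilon).$$

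*Proof.* See Appendix B. ∎

**Corollary 3.3 (Classification).** Consider one distribution in each dimension $D$. The following are equivalent, where each is required to hold for some $\eta$-restrictions, for every fixed $\eta>0$ and every polynomially bounded $S$.

1. Spherical Gaussian denoising achieves $\mathcal E\le1$ in $\mathrm{polylog}(D)$ steps.
2. Some spherical soft mixture model has $T,\mathcal E,\mathcal R\le\mathrm{polylog}(D)$.
3. $\mathcal J_S\le\mathrm{polylog}(D)$.

*Proof.* The first statement implies the second. Theorem 3.1 and Proposition 3.2 close the cycle. ∎

*Remark.* SMD can reach $\mathcal E=0$ by letting $z_k$ be a posterior sample of $X$. Theorem 3.1 gives a minimum price for any such solution, namely $1+\mathcal R\gtrsim\sqrt{\mathcal J}/T$. The squared loss proposed for SMD is minimized by the conditional mean for almost every value of the latent, so its unrestricted minimizer has $\mathcal R=0$.

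> ***Takeaway:*** Spherical Gaussian denoising fits a distribution in few steps exactly when the distribution has small mixture complexity. Mixture kernels with polynomially many components fit the same class in polylogarithmically many steps.

### 3.3 Learned Covariances

With learned covariances the conclusion must change, since every anisotropic Gaussian is then fitted exactly. A bottleneck remains at each scale.

**Theorem 3.4 (Inverse Theorem for Arbitrary Covariances).** Consider any $T$-step soft mixture model, with covariances depending arbitrarily on $(y,z_k)$. Let $0<s\le S/4$ and $\eta\in(0,\frac12]$. With probability at least $1-\eta$ over $Y_s$, the true law of $Y_{2s}$ given $Y_s$ is within total variation $\eta$ of a law whose KL divergence to a single Gaussian is at most $(T\mathcal C/\eta)^C$.

*Proof.* See Appendix F. ∎

> ***Takeaway:*** Suppose that halving the noise variance is, robustly, $D^{\Omega(1)}$ nats away from a Gaussian step. Then $T\mathcal C\ge D^{\Omega(1)}$ for every schedule, covariance model and mixture model.

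## 4 Method: Transitions Have a Minimum Width

For a data law $\nu$, define
$$m_t=\mathbb E[X\mid Y_t],\quad \Sigma_t=\mathrm{Cov}(X\mid Y_t),\quad \bar\sigma_t=\tfrac1D\mathbb E\operatorname{tr}\Sigma_t,$$
$$g(t)=\mathbb E\|\Sigma_t-\bar\sigma_t\mathbf I\|^2,\qquad \mathcal G(\nu,s)=\int_0^s t\,g(t)\,dt .$$
Superscripts indicate the law when needed. Up to a factor of two, $\mathcal G$ is Wainwright's complexity with its spherical Gaussian part removed. Let $\delta(t)$ be the distance from $t$ to the grid.

### 4.1 Away from the Grid and Near It

**Lemma 4.1 (Flatness Away from the Grid).** For a spherical model, $\int_0^S\delta\,g^q\,dt\le C(\mathcal E+\mathcal R)$. Also, $\int_0^S\delta\,g^\nu\,dt\le C\mathcal C$ for every probability law $\nu\le2q$.

*Proof.* See Appendix B. ∎

This says nothing about spikes of $g$ next to the grid. To control those, for a symmetric matrix $\Gamma$ put
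$$\Lambda_t=\mathbf I+t\Gamma,\qquad \Gamma_t=\Gamma\Lambda_t^{-1},\qquad \xi_t=\Lambda_tm_t-\Gamma Y_t .$$
The process $\xi$ is a martingale. It is constant when the data are Gaussian with covariance $\Gamma$.

**Lemma 4.2 (Window Lemma).** Let $X$ have finite second moment, and let $\Gamma\succeq0$ and $\Lambda_b\preceq\kappa\mathbf I$ with $\kappa\ge1$. For $R>0$, put
$$f(t)=\mathbb E\|\Sigma_t-\Gamma_t\|^2,\qquad \rho^2=\mathbb E\big(|\xi_b-\xi_0|-R\big)_+^2 .$$
For every $\tau>0$ and measurable $U\subset[\tau,b]$,
$$\int_Uf\le C\kappa^C\Big\{\rho^2+|U|\Big(\frac{R^3}{\sqrt\tau}+\frac{R^2}{\tau}+R^2\rho^2+R^2\sqrt{f(b)}+f(b)\Big)\Big\}.$$

*Proof.* See Appendix C. ∎

The leading term is $R^3$. A transition that moves the denoiser by $R$ has $\int f\approx R^2$, so it needs a window of length about $1/R$ or more. The proof integrates by parts in the noise, in the spirit of the Schwartz–Soffer (1985) inequality for random fields.

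### 4.2 Pruning and Extracting the Mixture

Rare data points can undergo huge transitions, which makes $\rho$ large. We remove them in stages, halving our bound on $\mathcal G$ each time.

**Proposition 4.3 (Pruning).** For a spherical model and $\eta\in(0,\frac12]$, some $\eta$-restriction $\nu$ of $q$ has $\mathcal G(\nu,S/2)\le C\eta^{-4}T^2\mathcal C^2$.

*Proof.* See Appendix D. ∎

**Proposition 4.4 (Extraction).** If $\mathbb E^\nu|X|^2\le2D$ and $\eta\in(0,\frac12]$, some $\eta$-restriction $q'$ of $\nu$ has
$$\mathcal J_s(q')\le C\eta^{-1}\big(1+\mathcal G(\nu,s)\log(2+s)\big).$$

*Proof.* See Appendix E. ∎

This last step uses the deficit in Stam's inequality. Its expression through the posterior covariance, and the idea that a small deficit indicates a Gaussian mixture, follow Eldan, Lehec and Shenfeld (2020).

## 5 Examples: Both Exponents Are Sharp

**Proposition 5.1.** Let $S=4$, let $D$ be large, and put $n=\log D$.

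1. Let $q$ be uniform on $\{\sqrt{2n}\,e_j\}_{j\le D}$. Every $\frac12$-restriction has $\mathcal J_2\ge cn$. Nevertheless, Gaussian denoising achieves $\mathcal E\le1$ with $T=O(\sqrt n)$. A soft mixture model achieves it with $T=4$ and $\mathcal R=O(\sqrt{n\log n})$. Both models are spherical.
2. Let $q$ be uniform on $\{\pm1\}^D$. Then $\mathcal J_s\le D\log2$ for all $s$, and every spherical model has $T(\mathcal E+\mathcal R)\ge cD$.

*Proof.* See Appendix G. ∎

The first example is classical orthogonal signalling, with the steps concentrated at its decoding threshold. It shows that neither $T^2$ nor $\mathcal R^2$ in Theorem 3.1 can be replaced by a smaller power. The second shows that linear dependence on $\mathcal J$ in Proposition 3.2 is necessary.

## 6 Future Work

We have not found the best exponent in Theorem 3.4. It also remains open whether closeness of the two processes in total variation is enough for Theorem 3.1, and what changes when step sizes depend on the current state.

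## References

- A. Aghapour, E. Bayraktar. When diffusion model can ignore dimension: an entropy-based theory. arXiv:2605.07969, 2026.
- M. S. Akhtar, A. El Gadarri, V. Farias, A. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723, 2026.
- F. Bao, C. Li, J. Zhu, B. Zhang. Analytic-DPM. ICLR, 2022.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
- R. Eldan, J. Lehec, Y. Shenfeld. Stability of the logarithmic Sobolev inequality via the Föllmer process. Ann. Inst. H. Poincaré Probab. Statist., 2020.
- H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
- H. Guo et al. Gaussian mixture solvers for diffusion models. NeurIPS, 2023.
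- J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
- C. Léonard. Girsanov theory under a finite entropy condition. Séminaire de Probabilités XLIV, 2012.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
- G. Li, C. Cai, Y. Wei. Dimension-free convergence of diffusion models for approximate Gaussian mixtures. arXiv:2504.05300, 2025.
- Y. Li, B. van Breugel, M. van der Schaar. Soft mixture denoising: beyond the expressive bottleneck of diffusion models. ICLR, 2024.
- G. Reeves, H. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.
- M. Schwartz, A. Soffer. Exact inequality for random systems: application to random fields. Phys. Rev. Lett., 1985.
- M. Wainwright. Denoising growth complexity. arXiv:2607.26285, 2026.
- Z. Xiao, K. Kreis, A. Vahdat. Tackling the generative learning trilemma with denoising diffusion GANs. ICLR, 2022.
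- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Preliminaries

**Filtering.** Let $\mathcal F_t$ be the filtration of $Y$. We use the following standard facts. The variable $Y_t$ is sufficient for $X$, and $Y$ is a Brownian bridge between any two of its values. Given $\mathcal F_a$, the future increments form the same kind of process, with the posterior as data law. The innovation $W_t=Y_t-\int_0^tm$ is a Brownian motion, and
$$\nabla m_t=\Sigma_t,\qquad dm_t=\Sigma_t\,dW_t,\qquad \bar\sigma_t'=-\bar\sigma_t^2-g(t)/D,\qquad t\bar\sigma_t<1 .$$
The I-MMSE identity (Guo, Shamai and Verdú, 2005) states that $I(X;Y_t)=\frac D2\int_0^t\bar\sigma$. Since $\Sigma_t=t^{-2}\mathrm{Cov}(B_t\mid Y_t)$, it has all moments for $t>0$.

**Entropy and drift.** Let $P,P'$ be path laws with drifts $m,m'$, where $P$ is absolutely continuous with respect to Wiener measure and $P'$ is equivalent to it. Then (Föllmer, 1985; Léonard, 2012)
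$$\mathrm{KL}(P\|P')=\tfrac12\,\mathbb E_P\int|m_t-m'_t|^2dt. \tag{1}$$
In particular, for data laws $\nu'\le2\nu$,
$$\int_0^S\mathbb E^{\nu'}|m^{\nu'}_t-m^\nu_t|^2dt\le2\log2. \tag{2}$$

**Gaussian steps.** Move the start of a step of length $h$ to the origin. Any nondegenerate Gaussian endpoint law can be written as $\mathcal N(h\mu,h\Lambda_h)$ for a symmetric $\Gamma$ with $\Lambda_h\succ0$. Filled in by Brownian bridges, it has marginals $\mathcal N(t\mu,t\Lambda_t)$ and drift $\hat m_t=\Lambda_t^{-1}(\mu+\Gamma Y_t)$. Restarted at time $t$, it has parameters $(\hat m_t,\Gamma_t)$. We call $\Gamma_t$ its *gain*. Along the true process,
$$m_t-\hat m_t=\Lambda_t^{-1}(\xi_t-\mu),\qquad d\xi_t=\nabla\xi_t\,dW_t,\qquad\nabla\xi_t=\Lambda_t(\Sigma_t-\Gamma_t). \tag{3}$$

**Scalar gains.** Let $\lambda_t>0$ be affine with slope $\gamma\ge0$. Put $\gamma_t=\gamma/\lambda_t$ and $\xi_t=\lambda_tm_t-\gamma Y_t$. Suppose $\gamma_a=\bar\sigma_a$, and set $\Delta_t=D(\gamma_t-\bar\sigma_t)$ for $t\ge a$. Differentiation gives
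$$\Delta_t'=g(t)-(\gamma_t+\bar\sigma_t)\Delta_t,\qquad \lambda_t^{-2}\,\mathbb E|\xi_t-\xi_a|^2=\Delta_t\le\int_a^tg. \tag{4}$$

## B Proofs of Lemma 4.1 and Proposition 3.2

**The drifts are close.** Within a step, let $m^z$ be the true drift given the attached latent $z$. Let $\hat m^z$ be the drift of the Gaussian component $z$. By (1),
$$\int_0^S\mathbb E|m^z-m|^2=2\mathcal R,\qquad\int_0^S\mathbb E|m^z-\hat m^z|^2\le2\mathcal E. \tag{5}$$
For the inequality, note that attaching $z$ leaves the KL divergence of a step unchanged. Apply the chain rule with $z$ first, and drop the term for $z$.

Hence $\int\mathbb E|m-\hat m^z|^2\le4(\mathcal E+\mathcal R)$. For $\nu\le2q$, attach $z$ by the same kernel. Then (2) gives $\int\mathbb E^\nu|m^\nu-\hat m^z|^2\le C\mathcal C$.

**From drifts to gains.** Consider a Gaussian drift $\hat m$ on one interval. Assume its $\Gamma$ is determined by the path up to the left endpoint. Its $\mu$ may be any random vector. We claim that, under any data law,
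$$\int\delta(t)\,\mathbb E\|\Sigma_t-\Gamma_t\|^2dt\le C\int e(t)\,dt,\qquad e(t)=\mathbb E|m_t-\hat m_t|^2, \tag{6}$$
where $\delta$ is the distance to the endpoints.

Fix $t$ and write $\delta=\delta(t)$. The matrices $\Lambda_r$ commute, and their eigenvalues are positive affine functions of $r$. So $\Lambda_t^{-1}\Lambda_r$ has spectrum in $[\frac12,\frac32]$ when $|r-t|\le\delta/2$.

Take $r'\in[t-\frac\delta2,t-\frac\delta4]$ and $r''\in[t+\frac\delta4,t+\frac\delta2]$. The vector $\mu$ cancels in $\xi_{r''}-\xi_{r'}$, so (3) and the Itô isometry give
$$\int_{|r-t|\le\delta/4}\mathbb E\|\Sigma_r-\Gamma_r\|^2dr\le4\,\mathbb E|\Lambda_t^{-1}(\xi_{r''}-\xi_{r'})|^2\le18\big(e(r')+e(r'')\big).$$
Average over $r',r''$ and integrate in $t$. Since $\delta(r)\asymp\delta(t)$ throughout, Fubini's theorem proves (6).

In a spherical model the gain is a deterministic scalar, so $g(t)\le\mathbb E\|\Sigma_t-\Gamma_t\|^2$. This proves Lemma 4.1. ∎

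**The converse.** A mixture approximating $q_{2S}$ is a spherical one-step model on $[0,2S]$ with $\mathcal R\le\log N$. Lemma 4.1 therefore gives $\mathcal G(q,S)\le C\mathcal J_{2S}(q)$.

Take $t_1=\min(S,\varepsilon/D)$. By convexity of KL, the standard start $\mathcal N(0,t_1(1+t_1)\mathbf I)$ costs at most $\frac D2\log(1+t_1)\le\varepsilon/2$. Afterwards use a geometric grid with ratio at most $1+\theta$, and parameters $(\mu,\Gamma)=(m_{t_k},\bar\sigma_{t_k}\mathbf I)$. By (1) and (4), step $k$ costs
$$\tfrac12\int_{t_k}^{t_{k+1}}\Delta_t\,dt\le\tfrac\theta2\int_{t_k}^{t_{k+1}}t\,g(t)\,dt .$$
Choose $\theta=\min(1,c\varepsilon/\mathcal J_{2S}(q))$. ∎

## C Proof of Lemma 4.2

Here $\lesssim$ hides a factor $C\kappa^C$. Write $w=\xi_b-\xi_0=u+r$, where $u$ is the projection of $w$ onto the ball of radius $R$. These are functions of $Y_b$, and
$$\mathbb E|r|^2=\rho^2,\qquad\mathbb E\|\nabla u\|^2\le\mathbb E\|\nabla w\|^2\lesssim f(b).$$
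Let $\mathbb E_t$ and $\mathrm{Cov}_t$ be conditional on $Y_t$, and put $\phi_t=\mathbb E_t\phi$. The Itô isometry gives $\int_0^b\mathbb E\|\nabla r_t\|^2dt\le\rho^2$. By (3), $f(t)\le\mathbb E\|\nabla u_t+\nabla r_t\|^2$. It therefore suffices to bound $\mathbb E\|\nabla u_t\|^2$, for $\tau\le t<b$, by the coefficient of $|U|$ in the lemma.

**A gradient identity.** Given $Y_t=y$, the density of $Y_b$ at $y'$ is proportional to $\exp\big(F(y')-|y'-y|^2/2(b-t)\big)$, where $\nabla F=m_b$. Differentiating in $y$ and then integrating by parts in $y'$ gives, for $\phi\in\{u,w\}$,
$$\nabla\phi_t=\frac{\mathrm{Cov}_t(\phi,Y_b)}{b-t}=\mathbb E_t\nabla\phi+\mathrm{Cov}_t(\phi,m_b).$$
Multiply on the right by $\Lambda_b$ and use $\Lambda_bm_b=\xi_b+\Gamma Y_b$. The result is
$$\nabla\phi_t\,\Lambda_t=(\mathbb E_t\nabla\phi)\Lambda_b+\mathrm{Cov}_t(\phi,w). \tag{7}$$
Since $\|\mathrm{Cov}_t(u,r)\|^2\le R^2\,\mathbb E_t|r|^2$, the case $\phi=u$ yields
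$$\mathbb E\|\nabla u_t\|^2\lesssim f(b)+R^2\rho^2+\mathbb E\|\mathrm{Cov}_t(u)\|^2 .$$

**Positivity.** We have both $\mathrm{Cov}_t(u)\preceq\mathbb E_t[uu^\top]$ and $\mathrm{Cov}_t(u)\preceq2\mathrm{Cov}_t(w)+2\mathrm{Cov}_t(r)$. Use one bound for each factor of $\operatorname{tr}[\mathrm{Cov}_t(u)^2]$, and then (7) with $\phi=w$:
$$\begin{aligned}\mathbb E\|\mathrm{Cov}_t(u)\|^2&\le2\,\mathbb E\langle u,\mathrm{Cov}_t(w)u\rangle+2R^2\rho^2\\&\lesssim\big|\mathbb E\langle u,\nabla w_t\,\Lambda_tu\rangle\big|+R^2\sqrt{f(b)}+R^2\rho^2 .\end{aligned}$$

**Integration by parts in the noise.** Freeze $X$ and $B_b-B_t$, and regard everything as a function of $B_t\sim\mathcal N(0,t\mathbf I)$. Let $V=\Lambda_tu$. The derivative of $\langle u,w_t\rangle$ along $V$ is $\langle u,\nabla w_tV\rangle+\langle w_t,\nabla u\,V\rangle$. Therefore
$$\mathbb E\langle u,\nabla w_tV\rangle=\mathbb E\Big[\langle u,w_t\rangle\Big(\frac{\langle B_t,V\rangle}t-\operatorname{div}V\Big)\Big]-\mathbb E\langle w_t,\nabla u\,V\rangle .$$
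The Gaussian divergence in parentheses has second moment at most $\mathbb E|V|^2/t+\mathbb E\|\nabla V\|^2$. Also $\mathbb E|w_t|^2\le(R+\rho)^2$. By Cauchy–Schwarz,
$$\big|\mathbb E\langle u,\nabla w_tV\rangle\big|\lesssim R(R+\rho)\big(R/\sqrt t+\sqrt{f(b)}\big).$$
Finally, $R^2\rho/\sqrt t\le R^2\rho^2+R^2/t$ and $R\rho\sqrt{f(b)}\le R^2\rho^2+f(b)$. ∎

## D Proof of Proposition 4.3

**Claim.** There is a universal $C_0$ with the following property. Let $\nu$ be a $\frac13$-restriction of $q$, let $s\le S$ and $0<\alpha\le\frac1{10}$, and suppose
$$\mathcal G(\nu,s)\le G,\qquad G\ge C_0T^2\mathcal C^2\alpha^{-4}.$$
Then some $\alpha$-restriction $\nu'$ of $\nu$ has $\mathcal G(\nu',(1-\alpha)^2s)\le G/2$.

The claim implies the proposition. Put $\alpha_*=\eta/20$ and $G_*=C_0T^2\mathcal C^2\alpha_*^{-4}$. Since $\mathcal G(q,S)\le SD$, it is at most $2^nG_*$ for some $n$. Apply the claim with $G=2^jG_*$ and $\alpha=2^{-j/4}\alpha_*$, for $j=n,\dots,1$. These values of $\alpha$ sum to less than $0.3\eta$. So we lose less than $0.3\eta$ of the mass, and the horizon stays above $S/2$.

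We now prove the claim.

**Choosing the restriction.** Let $\tau_i=(1-\alpha)^is$, and call $J_i=[\tau_{i+1},\tau_i]$ a block. For $i\ge2$, let $J_i^*=[\tau_{i+3},\tau_{i-2}]$, with left endpoint $o$. On $J_i^*$ use the scalar gain with $\gamma=\bar\sigma^\nu_o$ and $\lambda_t=1+(t-o)\gamma\in[1,2]$. Put $\xi_t^\nu=\lambda_tm^\nu_t-\gamma Y_t$ there, and define
$$\Psi(x)=\sum_{i\ge2}\tau_i\,\mathbb E\Big[\sup_{t\in J_i^*}|\xi^\nu_t-\xi^\nu_o|^2\,\Big|\,X=x\Big].$$
Doob's inequality, (4) and bounded overlap give $\mathbb E^\nu\Psi\le CG$. Let $\nu'$ be the restriction of $\nu$ to $\{\Psi\le CG/\alpha\}$. Then $\nu'\le2\nu$ and $\nu'\le2q$.

From now on, unmarked quantities refer to $\nu'$. In particular $\xi_t=\lambda_tm_t-\gamma Y_t$ with the same gain, and $f(t)=\mathbb E\|\Sigma_t-\gamma_t\mathbf I\|^2\ge g(t)$.

**Choosing times.** Fix $i\ge2$ and rescale so that $\tau_i=1$. Each of the five blocks in $J_i^*$ has length comparable to $\alpha$. With $R^2=CG/\alpha$, every retained $x$ satisfies
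$$\mathbb E\big[|\xi^\nu_t-\xi^\nu_{t'}|^2\mid X=x\big]\le R^2\qquad(t,t'\in J_i^*). \tag{8}$$
Call $t$ *good* if
$$\mathbb E|\xi_t-\xi_t^\nu|^2\le C/\alpha\qquad\text{and}\qquad g(t)\le CT\mathcal C/\alpha^2 .$$
At least half of each block is good. To see this, discard the times with $\delta(t)<c\alpha/T$, and apply Markov's inequality to (2) and Lemma 4.1.

Choose good times $a\in J_{i+2}$ and $b'\in J_{i-2}$. By (3) and (8),
$$\int_a^{b'}f\le\mathbb E|\xi_{b'}-\xi_a|^2\le CR^2 .$$
Hence there is a good $b\in J_{i-1}$ with $f(b)\le CR^2/\alpha$.

**Bounding the tail.** Put $w=\xi_b-\xi_a$. By (8) and goodness, $\mathbb E[|w|\mid X]\le R+\zeta(X)$ for some $\zeta$ with $\mathbb E\zeta^2\le C/\alpha$.

Given $X$, apply the Gaussian Poincaré inequality to the scalar $|w|$, as a function of $(B_a,B_b-B_a)$. Its gradient is bounded by a constant times $\|\nabla\xi_a\|_{\rm op}+\|\nabla\xi_b\|_{\rm op}$. Moreover $\|\nabla\xi_t\|_{\rm op}\le2\|\Sigma_t-\bar\sigma_t\mathbf I\|+C$. Thus
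$$\mathbb E(|w|-R)_+^2\le C\big(1+g(a)+g(b)\big)+C/\alpha\le CT\mathcal C/\alpha^2 .$$

**Applying the window lemma.** Condition on $\mathcal F_a$ and apply Lemma 4.2 with $\Gamma=\gamma_a\mathbf I$, $\kappa=2$ and $\tau=\alpha/2$. The martingale increment in that lemma is $w/\lambda_a$, whose norm is at most $|w|$. Average over $\mathcal F_a$, using Jensen's inequality for the square root. The assumed lower bound on $G$ then gives, for every measurable $U$,
$$\int_{U\cap J_i}g\le C\alpha^{-2}\big(T\mathcal C+|U\cap J_i|\,G^{3/2}\big). \tag{9}$$

**Summing.** Undo the rescaling, and take
$$U=\{t:\delta(t)\le\theta t\},\qquad\theta=\frac{c_1\alpha^2}{T\sqrt G}.$$
For small $c_1$, this set meets at most $2T$ blocks, and $\int_Udt/t\le CT\theta$. Use (9) on $U$ and Lemma 4.1 off $U$:
$$\mathcal G(\nu',\tau_2)\le\frac{C\mathcal C}\theta+\frac{CT^2\mathcal C}{\alpha^2}+\frac{CT\theta G^{3/2}}{\alpha^2}\le\Big(\frac{C}{c_1\sqrt{C_0}}+\frac C{C_0}+Cc_1\Big)G .$$
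Choose $c_1$ small and then $C_0$ large. ∎

## E Proof of Proposition 4.4

Write $G=\mathcal G(\nu,s)$. We first construct a variable $Z$, with $(X,Z)$ independent of $B$, and Gaussians $Q_Z$ with a common spherical covariance, such that
$$I(X;Z)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_s\mid Z)\,\|\,Q_Z\big)\le CG\log(2+s). \tag{10}$$
Let $\zeta$ be an independent standard Gaussian vector.

If $G\ge D/4$, take $Z=sX+\sqrt s\,\zeta$ and $Q_Z=\mathcal N(Z,2s\mathbf I)$. The two terms in (10) are at most $\frac D2\log(1+2s)$ and $\frac D2\log2$. So assume $G<D/4$.

**The deficit.** The function $x(t)=t\bar\sigma_t$ satisfies
$$x'=x(1-x)/t-tg/D .$$
Hence $x/(t(1-x))$ is nonincreasing, and $x$ falls by less than $\frac14$ over any subinterval of $[0,s]$. By I-MMSE,
$$I(X;Y_t)+\frac D2\log(1-x(t))=\int_0^t\frac{r\,g(r)}{2(1-x(r))}\,dr\ \ge0. \tag{11}$$
This identity holds for every data law with finite second moment.

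Let $t_*$ be the smaller of $s/2$ and the first time at which $x=\frac12$. On $[0,2t_*]$ we have $x\le\frac23$, so (11) is at most $\frac32G$ there.

**The latent.** Choose $b\in[t_*/2,t_*]$ with $b^2g(b)\le2G$. Use the scalar gain with $\lambda_t=1+t\gamma$ and $\gamma_b=\bar\sigma_b$, so that $b\gamma=x(b)/(1-x(b))\le1$. Put
$$\bar\xi=\mathbb E[\xi_b\mid X],\qquad Z=b\bar\xi+\sqrt b\,\zeta .$$
The Poincaré inequality given $X$ yields $\mathbb E|\xi_b-\bar\xi|^2\le b\lambda_b^2g(b)\le8G/b$. Comparing the law of $Z$ given $X$ with $\mathcal N(b\xi_b,b\mathbf I)$ gives
$$I(X;Z)-I(Y_b;Z)=I(X;Z\mid Y_b)\le4G. \tag{12}$$

Let $\tilde x(t)=\frac tD\mathbb E\operatorname{tr}\mathrm{Cov}(X\mid Y_t,Z)\le x(t)$. Then $I(Y_t;Z)=\frac D2\int_0^t(x-\tilde x)\,dr/r$. By (12), some $t\in[b,2b]$ has $D(x(t)-\tilde x(t))\le12G$.

Apply the inequality in (11) conditionally on $Z$, followed by Jensen's inequality. This gives $I(X;Y_t\mid Z)\ge-\frac D2\log(1-\tilde x(t))$, and so
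$$I(Y_t;Z)\le\frac32G+\frac D2\log\frac{1-\tilde x(t)}{1-x(t)}\le CG .$$
With (12), we obtain $I(X;Z)\le CG$.

Put $\mu=\mathbb E[\bar\xi\mid Z]$. I-MMSE for the channel $\bar\xi\mapsto Z$ gives $b\,\mathbb E|\bar\xi-\mu|^2\le2I(X;Z)$. Hence $\mathbb E|\xi_b-\mu|^2\le CG/b$.

**The Gaussians.** Let $Q_Z=\mathcal N(s\mu,s\lambda_s\mathbf I)$. Let $\tilde m,\tilde\xi$ be the processes computed given $Z$. By (1) and (3), twice the KL term in (10) equals
$$\int_0^s\lambda_t^{-2}\,\mathbb E|\tilde\xi_t-\mu|^2dt .$$
The expectation is nondecreasing in $t$, and $1\le\lambda_t\le3$ on $[0,2b]\subset[0,s]$. So the integral over $[0,b]$ is at most nine times the rest. For $t\ge b$, the integrand is at most
$$3\,\mathbb E|\tilde m_t-m_t|^2+3\Delta_t+\frac{CG}{b\lambda_t^2},$$
where $\Delta$ is as in (4), started at $b$.

The first term integrates to at most $6I(X;Z)$, and $\Delta_t\le G/b$. If $t_*=s/2$, then $s\le4b$ and (10) follows.

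Otherwise $x(t_*)=\frac12$, so $b\gamma\ge\frac12$ and $\int_b^\infty\lambda_t^{-2}dt\le2b$. For $14b\le t\le s$ we have $t\gamma_t\ge\frac78$ and $x(t)\ge\frac14$. Then (4) gives $(t\Delta_t)'\le tg(t)-\Delta_t/8$. Hence $\int_b^s\Delta\le CG$, and (10) follows again.

**A finite mixture.** Let $L$ be one plus the right side of (10). We use the strong functional representation lemma (Li and El Gamal, 2018). It provides $V$ independent of $X$ and a map $\varphi$ with $Z=\varphi(X,V)$ and, in bits,
$$H(Z\mid V)\le I(X;Z)+\log_2(I(X;Z)+1)+4 .$$
Let $p$ be the density of $Y_s$, and put $\ell=\log_+\big(p(Y_s)/Q_Z(Y_s)\big)$. Write the logarithm as
$$\log\frac{p(Y_s\mid Z)}{Q_Z(Y_s)}-\log\frac{p(Y_s\mid Z)}{p(Y_s)} .$$
The negative part of each log-likelihood ratio has mean at most one, so $\mathbb E\ell\le L+2$.

By Markov's inequality, fix $v$ such that $H(Z\mid V=v)$ and $\mathbb E[\ell\mid V=v]$ are both at most $CL$. Keep the values of $Z$ whose conditional probability is at least $e^{-CL/\eta}$. There are $N\le e^{CL/\eta}$ of them, and they have total mass at least $1-\eta$.

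Let $q'$ be the restriction of $\nu$ to the points $x$ for which $\varphi(x,v)$ is kept. Under $q'$, the density of $Y_s$ is at most $2p$. Its KL divergence to the uniform mixture of the kept Gaussians is therefore at most $\log(2N)+2\,\mathbb E[\ell\mid V=v]$. Thus $\mathcal J_s(q')\le CL/\eta$. ∎

## F Proof of Theorem 3.4

**Step 1: removing the latents.** Cut each step of length $h$ at distances $2^{-i}h$, $i\ge1$, from both ends. Consider consecutive pieces $J^-=[t',t'']$ and $J=[t'',t''']$ of one step. Let $\omega$ be the sum of the two integrals in (5), restricted to $J^-\cup J$.

Draw $z'$ from the conditional law of $z$ given $\mathcal F_{t''}$, with fresh randomness. Let $P^{zz'}$ be the true path law on $J^-\cup J$ given $(\mathcal F_{t'},z,z')$. Let $Q^z$ be the path law of the Gaussian component $z$, restarted at $t'$. By the chain rule and (1),
$$\mathbb E\,\mathrm{KL}(P^{zz'}\|Q^z)\le\tfrac12\int_{J^-\cup J}\mathbb E|m^z-\hat m^z|^2+I(z';\mathcal F_{t''}\mid\mathcal F_{t'})\le\omega/2 .$$
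On $J^-$, the same bound holds for $Q^{z'}$ by symmetry.

We use two standard inequalities for Rényi divergences $\mathrm D_\beta$, the second for $\beta>1$:
$$\mathrm D_{1/2}(Q\|Q')\le\mathrm{KL}(P\|Q)+\mathrm{KL}(P\|Q'),$$
$$\mathrm{KL}(P\|Q')\le\tfrac\beta{\beta-1}\mathrm{KL}(P\|Q)+\mathrm D_\beta(Q\|Q').$$
Under $Q^z$, the increment over a time $r\le t'''-t'$ has law $\mathcal N\big(r\hat m^z_{t'},\,r(\mathbf I+r\Gamma^z_{t'})\big)$. By the choice of pieces, $\mathbf I+r\Gamma^z_{t'}$ has spectrum in $[\frac14,4]$.

The laws $Q^z$ and $Q^{z'}$ have the same bridges, so their divergences are those of the endpoints. By the Gaussian formula for Rényi divergence, both $\mathrm D_{1/2}$ on $J^-$ and $\mathrm D_{1.01}$ on $J^-\cup J$ are comparable to
$$|J|\,|\hat m^z_{t'}-\hat m^{z'}_{t'}|^2+|J|^2\,\|\Gamma^z_{t'}-\Gamma^{z'}_{t'}\|^2 .$$
The two inequalities therefore give $\mathbb E\,\mathrm{KL}(P^{zz'}\|Q^{z'})\le C\omega$.

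Condition on $\mathcal F_{t''}$ and average over $z$. Given $\mathcal F_{t''}$, the variable $z'$ is independent of the future. So the true transition across $J$ has expected KL divergence at most $C\omega$ to a Gaussian. The best Gaussian has parameters $(m_{t''},\Sigma_{t''})$.

Let $\hat m_t$ and $L_t\succeq0$ be the drifts and gains of these best Gaussians. Summing over all pieces gives $\int_0^S\mathbb E|m-\hat m|^2\le C\mathcal C$.

**Step 2: a reference Gaussian.** Rescale so that $s=1$. Some piece contains an interval $[a-\tau,a+\tau]\subset[\frac12,1]$ with $\tau=c/T$. With probability at least $1-\eta$,
$$\mathbb E\Big[\int_a^4|m-\hat m|^2\,\Big|\,\mathcal F_a\Big]\le C\mathcal C/\eta .$$
Fix such a history. Call the posterior $\nu_0$, move time $a$ to $0$, and work on $[0,3]$.

The first piece now has deterministic parameters $(\mu,\Gamma)$ with $0\preceq\Gamma\preceq\tau^{-1}\mathbf I$. Extend this Gaussian to all of $[0,3]$. For a data law $\nu\le2\nu_0$, put
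$$v_t=\Lambda_t^{-1}(\xi_t-\mu),\qquad\Phi(t)=\mathbb E|v_t|^2,$$
$$f(t)=\mathbb E\|\Sigma_t-\Gamma_t\|^2,\qquad\epsilon(t)=\mathbb E\|\Sigma_t-L_t\|^2 .$$
By (3) and $\Gamma\succeq0$, we have $\nabla v_t=\Sigma_t-\Gamma_t$ and $\Phi'\le f$.

Let $\delta$ now be the distance to the refined grid, including $0$ and $3$. Then $\|L_t\|_{\rm op}\le1/\delta(t)$. Counting pieces gives, for $\theta\le1$,
$$|\{\delta<\theta\}|\le CT\theta\log\tfrac2\theta,\qquad\int_{\delta\ge\theta}\delta^{-2}\le\frac{CT}\theta\log\tfrac2\theta. \tag{13}$$

Let $\alpha\le\frac1{10}$ be a pruning parameter. Below, $\Pi$ denotes any quantity bounded by $(T\mathcal C/\eta\alpha)^C$. By (2) and (6), $\int\delta\epsilon\le\Pi$. Also $\int_0^\tau\Phi\le\Pi$. Since $\mathbb E|\xi_t-\mu|^2$ is nondecreasing, it follows that
$$\mathbb E|\xi_t-\mu|^2\le\Pi\qquad(t\le\tau/2). \tag{14}$$

**Step 3: interpolation.** We need an inequality of Landau–Kolmogorov type. Given $X$, expand $\nabla v_t$ in Hermite polynomials of $B_t$. Let $f_n$ be its energy in degree $n$, averaged over $X$. Then
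$$f=\sum_nf_n,\qquad\Phi\ge t\sum_n\frac{f_n}{n+1}.$$
The gain $L_t$ is determined by the path up to time $t-\delta$. Hence
$$\epsilon\ge\sum_nf_n\big(1-(1-\delta/t)^n\big)\ge\sum_nf_n\frac{n\delta}{t+n\delta}.$$
Splitting the sum at an integer $N\ge1$ gives $f\le N\Phi/t+(1+t/N\delta)\epsilon$. Optimizing in $N$,
$$f\le\Phi/t+\epsilon+2\sqrt{\Phi\epsilon/\delta}. \tag{15}$$

**Step 4: pruning.** Suppose a $\frac13$-restriction $\nu$ of $\nu_0$ has $\mathbb E^\nu|\xi^\nu_h-\mu|^2\le G$, with $G\ge1$ and $h\in[2,3]$. Restrict it to the points $x$ with
$$\mathbb E\Big[\sup_{t\le h}|\xi^\nu_t-\mu|^2\,\Big|\,X=x\Big]\le R^2:=4G/\alpha .$$
By Doob's inequality, this is an $\alpha$-restriction $\nu'$. Unmarked quantities now refer to $\nu'$.

By (2), some $b'\in[h-\alpha/2,h]$ has $\mathbb E|\xi_{b'}-\xi^\nu_{b'}|^2\le\Pi$. Therefore $\sup_{[0,b']}\Phi$ and $\int_0^{b'}f$ are at most $\Pi R^2$. By (13) and Markov's inequality, some $b\in[h-\alpha,h-\alpha/2]$ satisfies
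$$f(b)\le\Pi R^2,\qquad\mathbb E|\xi_b-\xi_b^\nu|^2+\epsilon(b)+1/\delta(b)\le\Pi .$$
In particular $\mathbb E\|\nabla\xi_b\|_{\rm op}^2\le\Pi$. The Poincaré argument of Appendix D, together with (14), gives $\mathbb E(|\xi_b-\xi_0|-R)_+^2\le\Pi$.

Use Lemma 4.2 on $\{\delta<\theta\}$. Elsewhere use (15), with Cauchy–Schwarz in the form $\int\sqrt{\epsilon/\delta}\le(\int\delta\epsilon)^{1/2}(\int\delta^{-2})^{1/2}$. By (13),
$$\int_{\tau/2}^{h-\alpha}\Big(f-\frac\Phi t\Big)_+dt\le\Pi\log\tfrac2\theta\,\Big(\theta R^3+\frac1\theta+\frac R{\sqrt\theta}\Big).$$
For $\theta=R^{-4/3}$, this is at most $\Pi R^{7/4}$. Since $(\Phi/t)'\le(f-\Phi/t)/t$, (14) now yields
$$\mathbb E|\xi_{h-\alpha}-\mu|^2\le(T\mathcal C/\eta\alpha)^{C_1}G^{7/8}$$
for a universal $C_1$.

Iterate as in Appendix D, starting at $h=3$, with $G=2^jG_*$ and $\alpha=c\eta\,2^{-j/(8C_1)}$. Choose $c$ so that these values of $\alpha$ sum to at most $\eta/10$. A threshold $G_*=(T\mathcal C/\eta)^C$ ensures that each round halves the bound. We obtain a set $A$ with $\nu_0(A)\ge1-\eta$ such that $\Phi\le G_*$ on $[0,2]$ under $\nu_0(\cdot\mid A)$. By (1), this restricted path law is within KL divergence $G_*$ of the reference Gaussian path law.

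**Step 5: conditioning at time $s$.** Return to the original time. By Markov's inequality, the posterior mass of $A$ at time $s$ is at least $1-\sqrt\eta$, except with probability $\sqrt\eta$.

By the chain rule and Markov's inequality, the restricted law of $Y_{2s}$ given $Y_s$ is within KL divergence $G_*/\eta$ of a Gaussian. This fails with restricted probability at most $\eta$, and so with true probability at most $2\eta$.

Including Step 2, the total failure probability is at most $4\sqrt\eta$. The property obtained concerns only the true kernel at $Y_s$. Replacing $\eta$ by $\eta^2/16$ proves the theorem. ∎

## G Proof of Proposition 5.1

**Orthogonal signals.** Let $\nu\le2q$, and let $\pi_t$ be the posterior probability of the true index $j$. Then $\mathbb E\operatorname{tr}\Sigma_t=2n(1-\mathbb E\pi_t)$. We claim that
$$|\mathbb E\pi_t-\mathbf 1_{t>1}|\le2e^{-n(t-1)^2/16}\qquad(0\le t\le4). \tag{16}$$
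Write $\pi_t=\nu_je^{\ell_j}/L$, where $\ell_i=\sqrt{2n}\,Y_{t,i}-nt$ and $L=\sum_i\nu_ie^{\ell_i}$. We have $\ell_j\sim\mathcal N(nt,2nt)$ and $\mathbb E[1/L]=1$.

For $t\le1$, put $\beta=(1-t)/2$. By Cauchy–Schwarz,
$$\mathbb E\pi_t\le\mathbb E\pi_t^{\beta/2}\le\big(\mathbb E(2e^{\ell_j-n})^\beta\big)^{1/2}\le2e^{-n(1-t)^2/8}.$$
For $t>1$ and $\nu=q$, the terms $i\ne j$ of $L$ are independent of $\ell_j$ and have total mean at most one. With $\beta=(t-1)/2t$,
$$1-\mathbb E\pi_t\le\mathbb Ee^{\beta(n-\ell_j)}=e^{-n(t-1)^2/4t}.$$
Passing to $\nu\le2q$ at most doubles the minimum mean squared error. This proves (16).

By (16) and the equation for $\bar\sigma'$, we have $\int_{1/2}^{3/2}g^\nu\ge(2-o(1))n-4n^2/D$. Lemma 4.1, applied to one-step models for $\nu$ on $[0,2]$, gives $\mathcal J_2(\nu)\ge cn$.

For the upper bounds, take the standard start at $t_1=1/D$, which costs at most $\frac12$. A later step with $(\mu,\Gamma)=(m_{t_k},0)$ costs at most
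$$n(t_{k+1}-t_k)(\mathbb E\pi_{t_{k+1}}-\mathbb E\pi_{t_k}).$$
Subdivide each of the intervals $i\le\sqrt n\,|t-1|\le i+1$ with spacing at most $c(1+i)^2/n$. This takes $O(\sqrt n)$ steps. By (16), their total cost is at most $4c\sum_i(1+i)^2e^{-i^2/16}\le\frac12$ for small $c$.

For the soft mixture model, use the grid points $1/D$, $1-r$, $1+r$ and $4$, where $r=8\sqrt{(\log n)/n}$. Cross $[1-r,1+r]$ exactly, with a posterior sample of $X$ as the latent. I-MMSE gives $\mathcal R\le2nr$. By (16), the two neighbouring Gaussian steps cost $o(1)$.

**The cube.** The law $q_s$ is a mixture of $2^D$ spherical Gaussians. Also
$$g(t)=D\operatorname{Var}(1-\tanh^2Y_{t,1})\ge cD\qquad(1\le t\le2).$$
Every grid has $\int_1^2\delta\ge c/T$. Lemma 4.1 gives $T(\mathcal E+\mathcal R)\ge cD$. ∎
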